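# Transfer Learning in Bandits from the Actions of an Unknown Policy: Matching Problem-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer methods for stochastic bandits normally reuse the rewards collected in a source game. We study a learner that sees only the *actions* of the source. Source and target means differ by at most known constants $(L_k)_k$, and all that is known about the source policy is that its regret is logarithmic.

For rewards in $[0,1]$, and for exponential families including the Bernoulli, Gaussian and Poisson models, we determine the optimal problem-dependent regret up to $o(\ln T)$. The result holds for every such source policy, under a non-degeneracy condition on the instance. The information in the action sequence is an explicit functional of a concave majorant of its log pull times. We prove a finite-time deviation inequality for this functional, valid for every bandit algorithm, and a matching lower bound that changes the source policy along with the instance.

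Two consequences follow. Asymptotically optimal sources minimize the regret of the observer. Moreover, for such sources in exponential families, the pull counts and the overall average reward yield the same optimal regret constant as the complete source data.

## 1 Introduction

A multi-armed bandit problem is often preceded by a similar one that somebody else has played. Prevost, Mathieu, Radji and Maillard (2026) model this with a source game run by an unknown adaptive policy, whose means satisfy $|\mu_k-\mu'_k|<L_k$. They show that $N'_a$ source rewards from a suboptimal arm $a$ reduce the information that must be gathered online from $\ln T$ to $\ln T-N'_a\mathcal K_{\inf}(\nu'_a,\mu_1-L_a)$.

In that analysis the rewards carry all the information, and adaptivity is a technical obstacle. Yet the rewards are often the part of the record that is not shared. A grower can see which varieties a neighbour planted without seeing the yields, and a firm can see the offers of a competitor without seeing its sales.

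We ask how much can be transferred from the decisions alone. Since the policy is unknown, they have no likelihood. They are nevertheless constrained, because an algorithm with small regret on every instance cannot neglect an arm for long unless its hidden data justify doing so. We determine exactly what this constraint is worth.

**Our contributions.**

(i) **Deviation inequality.** We define the evidence that an action sequence carries against an arm, and bound its exponential moment for every policy and horizon (Theorem 1).

(ii) **Lower bound.** We construct a source policy that reproduces the observed actions on a different instance, at a regret cost of $o(1)$ (Theorem 2). This gives a lower bound that depends on the realized actions and needs no concentration of the pull counts (Theorem 3).

(iii) **Algorithm and matching upper bound.** One algorithm attains this bound for all source policies with logarithmic regret (Theorem 4). Theorems 3 and 4 are the main result.

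(iv) **The value of the source rewards.** Asymptotically optimal sources are the best ones to observe. In exponential families, their arm-level rewards are redundant at first order (Theorem 5).

**Outline.** Sections 2 and 3 present the literature and the model. Section 4 introduces the evidence. Sections 5, 6 and 7 give the lower bound, the algorithm and the upper bound. Section 8 compares actions with rewards, and Section 9 concludes. Proofs are in the appendices.

## 2 Related work and context

| Work | Observed | Source policy | Source and target | Goal |
|---|---|---|---|---|
| Cheung and Lyu (2024); Prevost et al. (2025) | Rewards | Fixed design | Mean discrepancy | Regret |
| Prevost et al. (2026) | Rewards | Unknown | Mean discrepancy | Regret |
| Guo et al. (2022) | Actions | Known | One instance | Estimation |
| Jung et al. (2020), action-only result | Actions | Unknown, low regret | Identical | Bounded regret |
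| **This paper** | **Actions** | **Unknown, logarithmic regret** | **Mean discrepancy** | **Exact regret constant** |

**Classical and structured bandits.** Problem-dependent lower bounds go back to Lai and Robbins (1985), and to Graves and Lai (1997) for structured problems. Our bound is a program of the Graves–Lai type. Our algorithm follows the scheme of estimating, planning, testing and falling back used by Lattimore and Szepesvári (2017).

**Inverse and social bandits.** Guo et al. (2022) estimate rewards from the actions of a known algorithm, given the best mean. Petriconi et al. (2026) recover the internal gap estimates of a family of randomized learners from their sampling probabilities. Lupu et al. (2019) and Mirzaei et al. (2026) design learners that use the actions of other agents.

**Tails of pull counts.** Fan and Glynn (2021) and Panda and Agrawal (2026) study the probability that a suboptimal arm is pulled too often. Transfer depends on the opposite event, that an arm is pulled too rarely or too late. Our function $\phi$ is the strong converse exponent of hypothesis testing (Han and Kobayashi, 1989; Csiszár, 1995).

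**Closest related work.** The discrepancy model comes from Cheung and Lyu (2024) and Prevost et al. (2025), and the unknown adaptive source from Prevost et al. (2026). Jung et al. (2020) show that copying the most played arm of a suitable learner gives bounded regret on the same instance. They also bound the lower tail of a pull count at a fixed time by mixing an arm with a point mass, and they use a policy that misbehaves with small probability as a counterexample. We borrow the first device in Lemma 7(e). The second is a precursor of Theorem 2.

**Gap with the literature.** To our knowledge, no earlier work identifies the optimal regret constant for transfer from the actions of an unknown policy.

## 3 Problem formulation

### 3.1 Classical setting

Rewards follow distributions in a known model $\mathcal D$, whose means fill an open interval $I$. We treat two models.

- **Bounded model.** $\mathcal D$ consists of all distributions on $[0,1]$ with mean in $I=(0,1)$.
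- **Exponential model.** $\mathcal D=\{p_m:m\in I\}$ is a non-degenerate family with densities $e^{\theta x-A(\theta)}$, where $A$ is finite on $\mathbb R$. The member $p_m$ has mean $m$ and parameter $\theta_m$. We write $d(q,m)=\mathrm{KL}(p_q,p_m)$.

We abbreviate $\mathcal K_{\inf}$ to
$$\mathcal K(p,v)=\inf\{\mathrm{KL}(p,\lambda):\lambda\in\mathcal D\text{ has mean at least }v\}.$$
The target instance $\nu\in\mathcal D^K$ has means $\mu_k$, an optimal arm labelled $1$, and gaps $\Delta_k=\mu_1-\mu_k$. If arm $k$ is pulled $N_k$ times in $T$ rounds, the regret is $R_T=\sum_k\Delta_k\mathbb E[N_k]$.

### 3.2 Transfer from actions

A source policy $\pi'$ first plays $T'$ rounds on an instance $\nu'\in\mathcal D^K$, where $\ln T'/\ln T\to\rho\in(0,\infty)$. Primes mark source quantities, and $\ell=\ln(T'+1)$.

We call $\pi'$ **logarithmic** if its regret is $O(\ln T')$ on each instance in $\mathcal D^K$. The constants are unknown and may depend on the instance. The policy may randomize and may know $T'$.

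The learner receives the action sequence $\sigma\in\{1,\dots,K\}^{T'}$ and no source reward. It then plays on $\nu$, with rewards independent of the source game. It knows $T$, and it knows that the pair $(\nu,\nu')$ is **admissible**:
$$|\mu_k-\mu'_k|\le L_k\quad\text{and}\quad \mu'_k\le H\qquad\text{for all }k.$$
The ceiling $H\in I\cup\{+\infty\}$ is optional. With $H=+\infty$ the learner has only the actions. With $H=\max_k\mu'_k$ it also has a tight bound on the best source mean.

A learner is **consistent** if $R_T=o(T^\alpha)$ for every $\alpha>0$, every admissible pair and every logarithmic $\pi'$.

An admissible pair is **regular** if:

- $\nu$ has a unique optimal arm $1$, and $\nu'$ has a unique optimal arm $b$, possibly different from $1$;
- for all $k$, we have $\mu_1\pm L_k\in I$ and $\mu_1-L_k<H$.

The last inequality says that the ceiling alone rules out no arm. For Gaussian rewards with $H=+\infty$, the second condition always holds.

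## 4 The evidence in an action sequence

Fix an arm $a$. For $0\le n\le T'$, let
$$G_n=1+\#\{\text{source rounds spent on other arms before the }(n+1)\text{-th pull of }a\}.$$
If that pull never happens, the count runs to the end of the game. Thus $G_n$ measures how long the source stayed away from $a$ on the strength of at most $n$ samples of it.

Let $S$ be the least concave majorant of $n\mapsto\ln G_n$ on $\{0,\dots,T'\}$, with slopes $s_i=S(i)-S(i-1)$. The slopes are nonnegative and nonincreasing, and they vanish for $i>N'_a$. Also $S(T')=\ln(T'+1-N'_a)\le\ell$.

For $m<u$ in $I$ and $w\in[0,1)$, define:

| Model | $D_{m,u}$ | $\psi_{m,u}(w)$ |
|---|---|---|
| Bounded | $\ln\frac{1-m}{1-u}$ | $wD_{m,u}$ |
| Exponential | $d(m,u)$ | $(1-w)\ln\int(dp_m/dp_u)^{1/(1-w)}dp_u$ |

For $m\ge u$, put $\psi_{m,u}=0$. The **evidence** is
$$\mathcal E_a(m,u)=S(0)+\sum_{i\ge1}\phi_{m,u}(s_i),\qquad\text{where}\quad \phi_{m,u}(x)=\sup_{0\le w<1}\{wx-\psi_{m,u}(w)\}.$$
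We set $\mathcal E_a(m,u)=0$ if $m$ or $u$ is outside $I$.

The evidence is a function of $\sigma$ alone. It acts as a log-likelihood ratio against the hypothesis that source arm $a$ has mean at least $m$ while the other source means are at most $u$. In the bounded model,
$$\mathcal E_a(m,u)=\max_n\Big\{\ln G_n-n\ln\frac{1-m}{1-u}\Big\}\qquad(m<u).$$
For Gaussian rewards, $\phi_{m,u}(x)=(\sqrt x-\sqrt{D_{m,u}})_+^2$.

**Theorem 1.** *Let $\nu'\in\mathcal D^K$, let $u\in I$ with $u>\mu'_a$, and put $D=D_{\mu'_a,u}$. There is $\lambda\in\mathcal D$ with mean $u$ such that, for every policy $\pi'$, every $T'$ and every integer $h\ge1$,*
$$\mathbb E_{\nu',\pi'}\big[e^{\mathcal E_a(\mu'_a,u)}\big]\le r\,e^{\ell/h}(1+\ell/D)^h .$$
*Here $r=1+\mathbb E[T'-N'_a]$ is computed on the instance in which $\lambda$ replaces $\nu'_a$. In particular, if $\pi'$ is logarithmic and $u>\max_k\mu'_k$, the left side is at most $\exp(O(\sqrt\ell\ln\ell))$.*

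The proof is in Appendix B.

## 5 Lower bound

### 5.1 Changing the source policy

The usual change of measure keeps the source policy fixed. This cannot give our bound, since a particular policy could encode its observations in its actions. We therefore change the policy too.

**Theorem 2.** *Let $\pi'$ be logarithmic, $\nu'\in\mathcal D^K$, and $\varepsilon\in(0,1)$. Let $a\ne b$ be arms and $m,u\in I$ with $u\ge\mu'_b$. There are an instance $\tilde\nu'$ and a policy $\tilde\pi'$ such that:*

*(i) $\tilde\mu'_a=m$, $\tilde\mu'_b=u$, and the other arms are unchanged;*

*(ii) on every instance, the regret of $\tilde\pi'$ is at most that of $\pi'$ plus $o(1)$;*

*(iii) for large $T'$ and every $\sigma$ with $T'-N'_b\le\ell^2$,*
$$\mathbb P_{\tilde\nu',\tilde\pi'}(\sigma)\ge\mathbb P_{\nu',\pi'}(\sigma)\exp\big(-\mathcal E_a(m,u)-\varepsilon(\ell+N'_a)\big).$$
*One can instead change only arm $b$, in which case the factor in (iii) is $e^{-\varepsilon\ell}$.*

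The proof is in Appendix C.

### 5.2 Instance-dependent lower bound

Let $\hat b$ be the arm played most often in $\sigma$, with ties broken by index. Put $u(v)=\min\{H,v+L_{\hat b}\}$. For an instance $\nu$ with a unique best arm $\star$, a vector $n\in[0,\infty)^K$ and an arm $a\ne\star$, define
$$Z_a(n;\nu)=n_a\mathcal K(\nu_a,\mu_\star)+\mathbf 1\{a\ne\hat b\}\inf_{\mu_{\hat b}\le v\le\mu_\star}\Big\{n_{\hat b}\mathcal K(\nu_{\hat b},v)+\mathcal E_a\big(\mu_\star-L_a,u(v)\big)\Big\}$$
and
$$C_T(\nu,\sigma)=\min\Big\{\sum_{a\ne\star}(\mu_\star-\mu_a)n_a\ :\ Z_a(n;\nu)\ge\ln T\ \text{ for all }a\ne\star\Big\}.\tag{1}$$
The coordinate $n_\star$ plays no role.

**Theorem 3.** *For every consistent learner, every regular pair and every logarithmic $\pi'$,*
$$R_T\ge\mathbb E_{\nu',\pi'}[C_T(\nu,\sigma)]-o(\ln T).$$

The proof is in Appendix D. It uses consistency only against sources whose regret is at most that of $\pi'$ plus $o(1)$. Knowing that the source is asymptotically optimal therefore does not help the learner.

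**Interpretation.** The actions compare arm $a$ with the favourite source arm $\hat b$. Pulling $\hat b$ in the target bounds its source mean from above, which strengthens the evidence against every other arm. This is why the constraints are coupled. They decouple when $\hat b=1$, and then
$$C_T=\sum_{a\ne1}\frac{\Delta_a}{\mathcal K(\nu_a,\mu_1)}\Big(\ln T-\mathcal E_a\big(\mu_1-L_a,\min\{H,\mu_1+L_1\}\big)\Big)_+ .$$

## 6 Algorithm Action-Transfer

The *estimate* of an arm is its empirical distribution in the bounded model, and $p_{\hat\mu}$ in the exponential model. It is defined when the empirical mean $\hat\mu$ lies in $I$. Let $\beta_T=\ln T+(\ln T)^{2/3}$.

1. **Plan.** Pull each arm $\lceil\sqrt{\ln T}\rceil$ times and form the estimate $\bar\nu$, with best arm $\hat a$. Among integer vectors in $[0,\ln^2T]^K$ that are feasible for (1) at $\bar\nu$, choose a cheapest one, $n$. If $\bar\nu$ is undefined, $\hat a$ is not unique, or no such vector exists, go to step 4. Discard these samples.
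2. **Explore.** Pull $\hat a$ exactly $\lceil\ln^2T\rceil$ times, and each other arm $k$ exactly $n_k$ times.
3. **Test.** Repeat the following at most $\lceil\ln T\rceil$ times. Pull each arm other than $\hat a$ once, and let $\hat n$ and $\hat\nu$ be the counts and estimates from steps 2 and 3. If $\hat\nu$ is defined, has unique best arm $\hat a$, and satisfies $Z_a(\hat n;\hat\nu)\ge\beta_T$ for all $a\ne\hat a$, commit to $\hat a$ until round $T$.
4. **Fall back.** Run a fixed logarithmic policy from scratch.

Given $n_{\hat b}$, each remaining constraint involves one coordinate. Step 1 is therefore a one-dimensional search.

## 7 Regret upper bound

**Theorem 4.** *Action-Transfer is consistent. For every regular pair and every logarithmic $\pi'$, its regret satisfies*
$$R_T\le\mathbb E_{\nu',\pi'}[C_T(\nu,\sigma)]+o(\ln T).$$

The proof is in Appendix E.

**Comparison with the lower bound.** Theorems 3 and 4 match for each logarithmic source policy separately. The counts $N'_a/\ln T$ may remain random in the limit, and the boundary case $\mu'_a=\mu_1-L_a$ is included. Since $\mathcal E_a\ge0$, the value never exceeds the classical bound without transfer.

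## 8 The value of the source rewards

For $a\ne b$, let $\kappa'_a=\mathcal K(\nu'_a,\mu'_b)$. Call a logarithmic policy **efficient** at $\nu'$ if $\mathbb E[N'_a]\sim\ln T'/\kappa'_a$ for all $a\ne b$. Every asymptotically optimal policy is efficient.

Let $c^*$ be the value of (1) with $\hat b$ replaced by $b$, $\ln T$ by $1$, and $\mathcal E_a(m,u)$ by $\rho\,\phi_{m,u}(\kappa'_a)/\kappa'_a$.

**Theorem 5.**

*(i) For every regular pair and every logarithmic $\pi'$, we have $\liminf\mathbb E[C_T]/\ln T\ge c^*$. If $\pi'$ is efficient, then $\mathbb E[C_T]/\ln T\to c^*$.*

*(ii) In the exponential model, there is a consistent learner with the following property. It is given no ceiling, and sees only the counts $(N'_k)_k$ and the average of all $T'$ source rewards. If the pair is regular for $H=\mu'_b$ and $\pi'$ is efficient, its regret satisfies*
$$\lim_{T\to\infty}\frac{R_T}{\ln T}=\sum_{a\ne1}\frac{\Delta_a}{\mathcal K(\nu_a,\mu_1)}\Big(1-\rho\,\frac{\mathcal K(\nu'_a,\mu_1-L_a)}{\kappa'_a}\Big)_+,\tag{2}$$
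*where the ratio inside the parentheses is read as $0$ for $a=b$. No consistent learner has a smaller $\liminf$, even if it knows $\pi'$ and sees every source reward.*

The proof is in Appendix F.

**Efficient sources are the best teachers.** When rewards are shared, extra exploration by the source can only help the learner. Part (i) shows that when only actions are shared, the source that explores least is the best one to observe.

**A Gaussian example.** Take $\nu=\nu'$, $T'=T$, a common bound $L>0$ and an efficient source. With all source rewards, the learner saves a fraction $(1-L/\Delta_a)_+^2$ of the classical number of pulls of arm $a$. With the actions alone, it saves $(1-2L/\Delta_a)_+^2$. Here, losing every reward is equivalent to doubling $L$.

**The bounded model is different.** With $H=\mu'_b$, the constant $c^*$ is given by (2) with $\mathcal K(\nu'_a,\mu_1-L_a)$ replaced by
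$$\Big(\kappa'_a-\ln\frac{1-\mu_1+L_a}{1-\mu'_b}\Big)_+ .$$
The two quantities agree when $\nu'_a$ is a point mass. The new one is strictly smaller when $\nu'_a$ is Bernoulli with mean below $\mu_1-L_a$. So in the nonparametric model the rewards can matter at first order, and Theorem 3 shows that this loss is unavoidable.

## 9 Conclusion

We determined the optimal first-order regret of transfer from the actions of an unknown policy with logarithmic regret. The regret bounds are asymptotic and the algorithm uses the horizon, so finite-time and anytime versions remain open. The exact constant at non-regular pairs is also not covered. Finally, the source is assumed to optimize the rewards of $\nu'$, and sources with other objectives would need a different analysis.

## Appendix A. Useful lemmas

Throughout, the rewards of each arm are read in order from an i.i.d. table. "With high probability" means with probability tending to one.

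**Lemma 6 (known facts).** *Let $p\in\mathcal D$ have mean $\mu$, and let $\hat p_n$ be its estimate from $n$ samples.*

*(a) The map $v\mapsto\mathcal K(p,v)$ is finite, continuous and nondecreasing on $I$, and vanishes exactly for $v\le\mu$. For $v\ge\mu$, the infimum defining it can be restricted to distributions with mean $v$.*

*(b) $\mathbb P(\hat p_n\text{ is defined and }n\mathcal K(\hat p_n,\mu)>x)\le e(2n+1)e^{-x}$.*

*(c) Fix a compact $J\subset I$ and $\delta>0$. Except with probability exponentially small in $n$, the estimate is defined, its mean is within $\delta$ of $\mu$, and $\sup_{v\in J}|\mathcal K(\hat p_n,v)-\mathcal K(p,v)|\le\delta$.*

*(d) Logarithmic policies exist.*

In the exponential model, (a)–(c) follow from the properties of $d$ and Chernoff's bound, and (d) is in Cappé et al. (2013).

In the bounded model, the first part of (a) is in Honda and Takemura (2010), and the second follows by mixing with $p$. Part (b) is Proposition 14 of Garivier et al. (2022), and (d) is in Auer et al. (2002). For (c), monotonicity in $v$ reduces the claim to finitely many $v$. It then follows from the weak continuity of $\mathcal K(\cdot,v)$ (Honda and Takemura, 2010) and the Dvoretzky–Kiefer–Wolfowitz inequality.

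**Lemma 7.** *All means below lie in $I$.*

*(a) The function $\psi_{m,u}(w)$ is continuous, nondecreasing in $w$ and $u$, and nonincreasing in $m$. For $m<u$, it is at least $wD_{m,u}$. Hence $\phi_{m,u}$ is convex, nondecreasing and $1$-Lipschitz, with $\phi_{m,u}(0)=0$. Also $\mathcal E_a\in[0,\ell]$ is nondecreasing in $m$ and nonincreasing in $u$.*

*(b) For every compact subset of $I^2$ and $\varepsilon\in(0,1)$, any two sufficiently close points of it satisfy $|\mathcal E_a(m,u)-\mathcal E_a(m',u')|\le\varepsilon(\ell+N'_a)$ for all $T'$ and $\sigma$.*

*(c) In the exponential model with $m<u$,*
$$\phi_{m,u}(x)=\inf_{q\le m}\{d(q,m)+(x-d(q,u))_+\}.$$
*Moreover, $\phi_{m,u}(d(q,u))=\mathcal K(p_q,m)$ for all $q\le u$.*

*(d) If $m'<m\le u$, then $\phi_{m',u-\delta}\le\phi_{m,u+\delta}$ for all small $\delta>0$.*

*(e) If $p\in\mathcal D$ has mean $m<u$, there is $\lambda\in\mathcal D$ with mean $u$ such that $\mathbb E_p[f^w]\le e^{\psi_{m,u}(w)}(\mathbb E_\lambda f)^w$ for all $f>0$ and $w\in[0,1)$.*

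*(f) Given $m,u$ and $\varepsilon\in(0,1)$, there are $p\in\mathcal D$ with mean $m$ and a constant $C$ with the following property. For all $n\ge0$ and $z>0$, some randomized test on $n$ samples is passed with probability at most $e^{-z}$ under every member of $\mathcal D$ with mean at least $u$. Under $p$, it is passed with probability at least*
$$\exp\Big(-(n+1)\phi_{m,u}\big(\tfrac z{n+1}\big)-\varepsilon(z+n)-C\Big).$$

**Proof.** (a) The bounded case is immediate. In the exponential model with $m\le u$, put $\eta=(\theta_m-w\theta_u)/(1-w)$ and $\bar q=A'(\eta)\le m$. Direct computation gives, for every $q\in I$,
$$\psi_{m,u}(w)=(1-w)A(\eta)-A(\theta_m)+wA(\theta_u)=w\,d(q,u)-d(q,m)+(1-w)d(q,\bar q).$$
The first expression is continuous and vanishes at $m=u$. Its derivatives in $\theta_m$ and $\theta_u$ are $\bar q-m\le0$ and $w(u-\bar q)\ge0$. The second expression shows that
$$\psi_{m,u}(w)=\max_{q\in I}\{w\,d(q,u)-d(q,m)\}.\tag{3}$$
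This is nondecreasing in $w$, and taking $q=m$ gives the bound $wD_{m,u}$.

(b) Restricting the supremum in $\phi(x)$ to $w\le1-\varepsilon$ lowers it by at most $\varepsilon x$. On that range $\psi$ is uniformly continuous. So $|\phi_{m,u}(x)-\phi_{m',u'}(x)|\le\varepsilon(x+1)$ for close points. Sum over the at most $N'_a$ nonzero slopes.

(c) The function $wx-w\,d(q,u)+d(q,m)$ is affine in $w\in[0,1]$ and convex in $q$. Its infimum over $q$ is concave in $w$, so allowing $w=1$ does not change the supremum. By (3) and Sion's minimax theorem,
$$\phi_{m,u}(x)=\inf_q\max\{d(q,m),\,x-g_{m,u}(q)\},\qquad g_{m,u}(q)=d(q,u)-d(q,m).$$
The function $g_{m,u}$ is affine with negative slope. Both entries of the maximum increase for $q\ge m$, which proves the formula.

On $q\le m$ the first entry decreases and the second increases. If $x=d(q_0,u)$ with $q_0\le m$, they cross at $q_0$, with value $d(q_0,m)$. If $m<q_0\le u$, then $x\le D_{m,u}$ and $\phi_{m,u}(x)=0$.

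(d) It suffices to show $\psi_{m,u+\delta}\le\psi_{m',u-\delta}$. In the bounded model this follows from the continuity of $D$.

In the exponential model, write the maximand in (3) as $w\,g_{m,u}(q)-(1-w)d(q,m)$. At $\delta=0$, the affine function $g_{m',u-\delta}-g_{m,u+\delta}$ equals $g_{m',m}$, which has negative slope and is positive at $m'$. For small $\delta$ it is therefore nonnegative on $q\le m'$. With $q'=\min\{q,m'\}$, we get
$$w\,g_{m,u+\delta}(q)-(1-w)d(q,m)\le w\,g_{m',u-\delta}(q')-(1-w)d(q',m').$$
Maximize over $q$.

(e) In the exponential model, take $\lambda=p_u$ and apply Hölder's inequality. In the bounded model, take $\lambda=e^{-D}p+(1-e^{-D})\delta_1$ with $D=D_{m,u}$. It has mean $u$, and $\mathbb E_pf^w\le(\mathbb E_pf)^w\le(e^D\mathbb E_\lambda f)^w$.

(f) Take $p=\delta_m$ in the bounded model and $p=p_m$ in the exponential model. If $m\ge u$, then $\phi(x)=x$, and a coin with success probability $e^{-z}$ suffices. Assume now that $m<u$.

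In the bounded model, pass if all samples equal $m$ and an independent coin of probability $e^{-(z-nD)_+}$ succeeds. A distribution with mean at least $u$ puts mass at most $e^{-D}$ on $m$. Both claims follow, with $C=D$.

In the exponential model, put $x=z/(n+1)$. Since $\phi(x)\ge(1-\varepsilon/2)x-\psi(1-\varepsilon/2)$, the coin of probability $e^{-z}$ suffices for all $x$ above some $x_0$.

For $x\le x_0$, part (c) and the Lipschitz property give a finite set $F$, independent of $x$, that contains some $q\le m$ with
$$d(q,m)+(x-d(q,u))_+\le\phi(x)+\varepsilon/2.$$
Pass if the samples sum to at most $nq$ and an independent coin of probability $e^{-(z-nd(q,u))_+}$ succeeds. Chernoff's bound gives the first claim. By Cramér's theorem, the sum condition has $p$-probability at least $e^{-n(d(q,m)+\varepsilon/2)-C'}$ for all $n$ and all $q\in F$. Finally, $(z-nd(q,u))_+\le(n+1)(x-d(q,u))_++d(q,u)$, which gives the second claim. ∎

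## Appendix B. Proof of Theorem 1

Take $\lambda$ from Lemma 7(e) with $p=\nu'_a$, and drop the subscripts of $\psi$ and $\phi$.

**A martingale that dominates $G_n$.** Let $\mathcal F_n$ be generated by the randomness of the policy, the tables of all arms other than $a$, and the first $n$ entries $X_1,\dots,X_n$ of the table of $a$. Then $G_n$ is $\mathcal F_n$-measurable, and $G_n\le G_{T'}=1+T'-N'_a$.

Define $M_n$ by integrating $G_{T'}$ over $X_{n+1},\dots,X_{T'}$, each with law $\lambda$. Then, pointwise,
$$M_n\ge G_n,\qquad\int M_n\,\lambda(dX_n)=M_{n-1},\tag{4}$$
and $\mathbb E_{\nu'}[M_0]=r$.

**Fixed weights.** Fix $1=w_0>w_1\ge\dots\ge w_{T'}\ge w_{T'+1}=0$, and put
$$U(w)=\sum_{i=0}^{T'}(w_i-w_{i+1})\ln G_i-\sum_{i=1}^{T'}\psi(w_i).$$
By (4) and summation by parts,
$$e^{U(w)}\le M_0\prod_{i=1}^{T'}(M_i/M_{i-1})^{w_i}e^{-\psi(w_i)}.$$
By Lemma 7(e) and (4), the $i$-th factor has conditional mean at most $1$ given $\mathcal F_{i-1}$ under $\nu'$. Hence $\mathbb E_{\nu'}[e^{U(w)}]\le r$.

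**Adaptive weights.** For $1\le i\le T'$, let $w_i$ be the smallest maximizer of $ws_i-\psi(w)$ over $\{0,1/h,\dots,(h-1)/h\}$. This maximizer is a nondecreasing function of $s_i$, so $(w_i)$ is nonincreasing. Since $\psi$ is nondecreasing, rounding down gives
$$w_is_i-\psi(w_i)\ge\phi(s_i)-s_i/h.$$

We have $w_i\ne w_{i+1}$ only at an endpoint or a vertex of $S$, and there $S(i)=\ln G_i$. Therefore
$$U(w)=S(0)+\sum_{i\ge1}\big(w_is_i-\psi(w_i)\big)\ge\mathcal E_a(\mu'_a,u)-\ell/h.$$

For $i\ge1$, $w_i>0$ requires $s_i>D$, which holds for at most $\ell/D$ indices. The sequence is determined by the numbers $\#\{i\ge1:w_i\ge j/h\}$ for $1\le j<h$. It thus belongs to a deterministic set of size at most $(1+\ell/D)^h$. Summing the fixed-weight bound over this set proves the inequality.

If $\pi'$ is logarithmic and $u>\max_k\mu'_k$, then $r=O(\ell)$. Take $h=\lceil\sqrt\ell\rceil$. ∎

## Appendix C. Proof of Theorem 2

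Let $h=\lceil8/\varepsilon\rceil$ and $z=\ell/h$. Let $\tilde\nu'_a$ be the distribution $p$ of Lemma 7(f), applied with $\varepsilon/2$. Let $\tilde\nu'_b$ be any member of $\mathcal D$ with mean $u$.

**The policy.** With probability $1-e^{-2z}$, the policy $\tilde\pi'$ runs $\pi'$. Otherwise it starts an *imitation*.

It sets $t_0=0$ and draws $t_1\le\dots\le t_{h-1}$ uniformly among nondecreasing integer sequences in $[0,\ell^2]$. It then plays the actions requested by a copy of $\pi'$. For arms $a$ and $b$, the copy receives independent simulated rewards from $\nu'_a$ and $\nu'_b$. For the other arms it receives the real rewards.

As soon as $t_j$ real rewards of arm $a$ are available, test $j$ is performed. This is the test of Lemma 7(f) at level $e^{-z}$, applied to real rewards number $t_{j-1}+1,\dots,t_j$. The imitation stops at the first of the following events.

1. The requested pull would bring the number of pulls of arms other than $b$ above $\ell^2$.
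2. The first $\lceil\ell^3\rceil$ real rewards of $b$ are available and average less than $u-1/\ell$.
3. A test fails.
4. The requested pull would bring one plus the number of pulls of arms other than $a$ above $e^{(j+1)z}$, where $j$ tests have been passed so far.

After stopping, $\tilde\pi'$ runs a fresh copy of $\pi'$ on real rewards for the remaining rounds.

**Proof of (ii).** Fix any instance. The excess regret over $\pi'$ is at most $e^{-2z}$ times the expected regret during an imitation. We show that the latter is $O(\ell^3+e^z)$.

By rule 1, it suffices to bound the expected number of pulls of $b$ when $b$ is suboptimal. At least one of the following cases then holds.

- *Arm $b$ has mean less than $u$.* By rule 2 and Chernoff's bound, the expectation is at most $\lceil\ell^3\rceil+T'e^{-c\ell^3}$ for some $c>0$ and large $T'$.
- *Arm $a$ has mean greater than $u$.* The tests use disjoint samples, so the first $j$ are all passed with probability at most $e^{-jz}$. By rule 4, the expectation is at most $\sum_{j<h}e^{-jz}e^{(j+1)z}=he^z$.
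- *An arm outside $\{a,b\}$ has mean greater than $u$.* The copy of $\pi'$ faces a fixed instance in which $b$ has mean $\mu'_b\le u$, so $b$ is suboptimal there. The expectation is $O(\ell)$.

Since $e^{-2z}(\ell^3+e^z)\to0$, part (ii) follows.

**Proof of (iii).** Fix $\sigma$ with $T'-N'_b\le\ell^2$, so that $N'_a\le\ell^2$. For large $T'$ we have $S(N'_a)>(h-1)z$. Consider the draw
$$t_j=\min\{n:S(n)>jz\}\le N'_a,\qquad 1\le j<h.$$

Along $\sigma$, rule 1 never applies. If all tests are passed, neither does rule 4. Indeed, suppose that $a$ has been pulled $n$ times and $j<h-1$ tests have been performed. Then $n<t_{j+1}$, so $\ln G_n\le S(n)\le(j+1)z$. When $j=h-1$, the bound in rule 4 is $T'+1$.

Put $n_j=t_j-t_{j-1}$, $S(-1)=0$ and $s_0=S(0)$. The interval $((j-1)z,jz]$ is covered by the $n_j+1$ intervals $(S(i-1),S(i)]$ with $t_{j-1}\le i\le t_j$. Let $y_{ij}$ be the lengths of the intersections. Since $\phi=\phi_{m,u}$ is convex and vanishes at $0$, it is superadditive. Jensen's inequality then gives
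$$\sum_{j=1}^{h-1}(n_j+1)\,\phi\Big(\frac z{n_j+1}\Big)\le\sum_{i,j}\phi(y_{ij})\le\sum_{i\ge0}\phi(s_i)\le\mathcal E_a(m,u).\tag{5}$$

Under $\tilde\nu'$, the copy of $\pi'$, continued to the horizon, faces exactly $\nu'$. It requests $\sigma$ with probability $\mathbb P_{\nu',\pi'}(\sigma)$. This event is independent of the draw $(t_j)$, the test coins, and the real tables of $a$ and $b$. By Chebyshev's inequality, the table of $b$ avoids rule 2 with probability at least $1/2$ for large $T'$. Lemma 7(f) and (5) give
$$\mathbb P_{\tilde\nu',\tilde\pi'}(\sigma)\ge\mathbb P_{\nu',\pi'}(\sigma)\,\frac{e^{-2z}}{2(\ell^2+1)^h}\exp\Big(-\mathcal E_a(m,u)-\frac\varepsilon2(\ell+N'_a)-hC\Big).$$
As $2z\le\varepsilon\ell/4$, this proves (iii).

To change only $b$, simulate only its rewards and delete the tests and rules 3 and 4. The first and third cases in the proof of (ii) then cover every instance in which $b$ is suboptimal. The factor in (iii) becomes $e^{-2z}/2\ge e^{-\varepsilon\ell}$. ∎

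## Appendix D. Proof of Theorem 3

In this appendix and the next two, we write
$$|n|=\sum_{k\ne1}n_k,\qquad Y=\ell+T'-N'_{\hat b},\qquad\kappa=\min_{a\ne1}\mathcal K(\nu_a,\mu_1).$$
For a regular pair, $\kappa>0$ and $\mathbb E[Y]=O(\ln T)$. For $a\ne\hat b$, we have $\ell+N'_a\le Y$. Adding $y\ge0$ to every coordinate of $n$ increases each $Z_a(n;\nu)$ by at least $\kappa y$.

By Markov's inequality and consistency, the event
$$\mathcal A=\{T'-N'_b\le\ell^2,\ N_1\ge T/2\}$$
has high probability. On it, $\hat b=b$ for large $T$. Fix $\varepsilon\in(0,1)$ and put $Q=\ln T+Y+|N|$.

**The alternative.** Fix $a\notin\{1,b\}$ and $v\in[\mu_b,\mu_1]$. Let $u=\min\{H,v+L_b\}$ and $m=\mu_1-L_a+\delta$. By regularity and Lemmas 6(a) and 7(b), we can take $\delta>0$ so small that:

- $m\in I$ and $m\le H$;
- $\mathcal E_a(m,u)\le\mathcal E_a(\mu_1-L_a,u)+\varepsilon(\ell+N'_a)$;
- some $\tilde\nu_a\in\mathcal D$ with mean $\mu_1+\delta$ has $\mathrm{KL}(\nu_a,\tilde\nu_a)\le\mathcal K(\nu_a,\mu_1)+\varepsilon$.

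Choose $\tilde\nu_b$ with mean $v$ and $\mathrm{KL}(\nu_b,\tilde\nu_b)\le\mathcal K(\nu_b,v)+\varepsilon$. If $v=\mu_b$, which is always the case when $b=1$, take $\tilde\nu_b=\nu_b$. Leave the other target arms unchanged.

Admissibility gives $u\ge\mu'_b$. Regularity gives $u\in I$ and $u\ge v-L_b$. Take $(\tilde\nu',\tilde\pi')$ from Theorem 2. Then $(\tilde\nu,\tilde\nu')$ is admissible, $\tilde\pi'$ is logarithmic, and arm $1$ is suboptimal in $\tilde\nu$. Write $\tilde{\mathbb P}$ for the resulting law.

**Change of measure.** Let $\Lambda$ be the log-likelihood ratio of the observed target rewards under $\nu$ and $\tilde\nu$. Conditioning on $\sigma$ and applying Theorem 2(iii) gives
$$\mathbb P\big(\mathcal A,\ \Lambda+\mathcal E_a(m,u)+\varepsilon Y\le(1-\varepsilon)\ln T\big)\le T^{1-\varepsilon}\,\tilde{\mathbb P}(N_1\ge T/2).$$
The right side tends to $0$ by consistency.

By the strong law of large numbers, the partial sums of the log-likelihood ratios of an arm exceed $n(\mathrm{KL}+\varepsilon)$ by at most an almost surely finite amount, uniformly in $n$. So, with high probability,
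$$\Lambda\le N_a\mathcal K(\nu_a,\mu_1)+N_b\mathcal K(\nu_b,v)+2\varepsilon|N|+\varepsilon\ln T.$$
Combining these facts, with high probability,
$$N_a\mathcal K(\nu_a,\mu_1)+N_b\mathcal K(\nu_b,v)+\mathcal E_a(\mu_1-L_a,u(v))\ge\ln T-2\varepsilon Q.$$
Apply this on a fine finite grid of values of $v$. By Lemmas 6(a) and 7(b), with high probability,
$$Z_a(N;\nu)\ge\ln T-3\varepsilon Q.\tag{6}$$

If $b\ne1$, then (6) also holds for $a=b$. To see this, give target arm $b$ the mean $\mu_1+\delta$, and use the last statement of Theorem 2 with $u=\max\{\mu'_b,\mu_1+\delta-L_b\}$. This pair is admissible for small $\delta$, and the same change of measure applies.

**Conclusion.** By (6), adding $3\varepsilon Q/\kappa$ to each coordinate of $N$ gives a feasible vector with high probability. In all cases $C_T\le\sum_a\Delta_a\ln T/\kappa$. Hence
$$\mathbb E[C_T]\le R_T+\frac{3\varepsilon}{\kappa}\Big(\sum_a\Delta_a\Big)\mathbb E[Q]+o(\ln T).$$
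We have $\mathbb E[Q]=O(\ln T+R_T)$ and $\mathbb E[C_T]=O(\ln T)$, with constants independent of $\varepsilon$. Letting $\varepsilon\to0$ proves the theorem. ∎

## Appendix E. Proof of Theorem 4

**Lemma 8.** *For every admissible pair and every logarithmic $\pi'$, Action-Transfer commits to a suboptimal arm with probability $o(1/T)$.*

The lemma is proved in Appendix E.1.

**Proof of Theorem 4.** Before committing or falling back, the algorithm uses $O(\ln^2T)$ rounds. Lemma 8 thus gives $R_T=O(\ln^2T)$, which proves consistency.

Now let the pair be regular. Fix a compact interval $J\subset I$ with all $\mu_k$ in its interior. Call an estimate *$\delta$-close* if each of its arms satisfies the conclusion of Lemma 6(c).

For every $\varepsilon>0$ and all sufficiently small $\delta$, each $\delta$-close $\hat\nu$ has unique best arm $1$ and satisfies
$$|Z_a(n;\hat\nu)-Z_a(n;\nu)|\le\varepsilon(|n|+Y)\qquad\text{for all }a\ne1,\ n,\ \sigma.\tag{7}$$
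Indeed, each point of $[\mu_{\hat b},\mu_1]$ is within $\delta$ of a point of $[\hat\mu_{\hat b},\hat\mu_1]$, and conversely. By regularity, the arguments of $\mathcal E_a$ stay in a compact subset of $I^2$. So Lemmas 6(a) and 7(b) apply. If $\hat b=1$, the term containing $n_1$ vanishes on both sides.

Let $\Omega$ be the event that $\bar\nu$ is $\delta$-close. Its complement has probability $O(e^{-c\sqrt{\ln T}})$ and, using Lemma 8, contributes $o(1)$ to the regret.

On $\Omega$, for small $\delta$, the vector with entries $\lceil2\ln T/\kappa\rceil$ is feasible for $\bar\nu$. So the planned vector has $|n|=O(\ln T)$. Each of steps 1–4 then has conditional expected regret $O(\ln T)$, with constants independent of $\delta$.

Fix $\gamma\in(0,1)$, and choose $C_1$ with $\mathbb P(Y>C_1\ln T)\le\gamma$ for large $T$. All vectors used below have $|\cdot|=O(\ln T)$. We can therefore choose $\varepsilon$, and then $\delta\le\gamma$, so that the error in (7) is at most $\kappa\gamma\ln T/3$ when $Y\le C_1\ln T$. Work on $\Omega\cap\{Y\le C_1\ln T\}$.

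*The plan is cheap.* Let $n^*$ minimize (1) for $\nu$. By (7), the vector $\lceil n^*+\gamma\ln T\rceil$ is feasible for $\bar\nu$. The estimated gaps are within $2\delta$ of the true ones. Hence
$$\sum_a\Delta_an_a\le C_T+O(\gamma\ln T).$$

*The test succeeds early.* Consider iteration $\lceil\gamma\ln T\rceil$ of step 3, reading samples from the tables if the algorithm has already committed. By Lemma 6(c), $\hat\nu$ is then $\delta$-close with high probability. Applying (7) twice gives, for large $T$,
$$Z_a(\hat n;\hat\nu)\ge Z_a(n;\bar\nu)+\kappa\gamma\ln T-\tfrac23\kappa\gamma\ln T\ge\beta_T .$$
So the algorithm commits to arm $1$ by that iteration, at an extra cost of $O(\gamma\ln T)$.

The excluded events inside $\Omega$ have probability at most $\gamma+o(1)$. Thus $R_T\le\mathbb E[C_T]+O(\gamma\ln T)+o(\ln T)$, with a constant independent of $\gamma$. Let $\gamma\to0$. ∎

### E.1 Proof of Lemma 8

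We may assume that some arm is suboptimal. Let $1$ be an optimal target arm, $\Delta$ the smallest positive gap, and $\mu'_*=\max_k\mu'_k$.

Choose $m'\in I\cap[\mu'_1-\Delta/2,\mu'_1)$. By Lemma 7(d), there is $\delta\in(0,\Delta/2]$ with $\mu'_*\pm\delta\in I$ and
$$\mathcal E_1(m',\mu'_*-\delta)\le\mathcal E_1(\mu'_1,\mu'_*+\delta).$$

Let $V=\mathcal E_1(\mu'_1,\mu'_*+\delta)$ if $\hat b$ is optimal in $\nu'$, and $V=\ell$ otherwise. The second case has probability $O(\ell/T')$ by Markov's inequality. Theorem 1 therefore gives
$$\mathbb E[e^V]\le\exp(O(\sqrt\ell\ln\ell)).\tag{8}$$

Except with probability $O(e^{-c\ln^2T})$, step 2 yields $|\hat\mu_{\hat a}-\mu_{\hat a}|\le\delta$. Suppose that this holds and that the algorithm commits to a suboptimal $\hat a$. Put $W_k=\hat n_k\mathcal K(\hat\nu_k,\mu_k)$, with $W_k=0$ when the estimate is undefined. We claim that, at the committing iteration,
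$$\sum_kW_k+V\ge\beta_T.\tag{9}$$

We have $\hat\mu_{\hat a}\le\mu_1-\Delta/2$. So the first term of $Z_1(\hat n;\hat\nu)$ is at most $W_1$, and $\hat\mu_{\hat a}-L_1\le m'$. There are three cases.

- If $\hat b=1$, then $\beta_T\le Z_1\le W_1$.
- If $\hat b\notin\{1,\hat a\}$ and $\mu_{\hat b}>\hat\mu_{\hat a}$, then $\beta_T\le Z_{\hat b}\le W_{\hat b}$.
- Otherwise, take $v=\hat\mu_{\hat a}$ if $\hat b=\hat a$, and $v=\max\{\mu_{\hat b},\hat\mu_{\hat b}\}$ if not. This $v$ lies in $[\hat\mu_{\hat b},\hat\mu_{\hat a}]$ and satisfies $v\ge\mu_{\hat b}-\delta$ and $\hat n_{\hat b}\mathcal K(\hat\nu_{\hat b},v)\le W_{\hat b}$. If $\hat b$ is optimal in $\nu'$, then $u(v)\ge\mu'_*-\delta$, and monotonicity gives $\mathcal E_1(\hat\mu_{\hat a}-L_1,u(v))\le V$. If it is not, the same inequality holds because $V=\ell$. Thus $\beta_T\le Z_1\le W_1+W_{\hat b}+V$.

This proves (9).

Condition on the source game and on step 1, and fix an iteration. The counts $\hat n_k=O(\ln^2T)$ are then deterministic, and the $W_k$ are independent. By Lemma 6(b), each $W_k$ is stochastically dominated by $\ln(e(2\hat n_k+1))$ plus a standard exponential variable. So (9) has conditional probability at most $(\ln T)^{O(1)}e^{V-\beta_T}$.

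By (8) and a union bound over the iterations, a wrong commitment has probability at most
$$O(e^{-c\ln^2T})+\frac{(\ln T)^{O(1)}}{T}\exp\big(O(\sqrt\ell\ln\ell)-(\ln T)^{2/3}\big)=o(1/T).\qquad∎$$

## Appendix F. Proof of Theorem 5

**Part (i).** Fix $a\ne b$ and $\varepsilon>0$. Choose $\lambda\in\mathcal D$ with mean above $\mu'_b$ and $\mathrm{KL}(\nu'_a,\lambda)\le\kappa'_a+\varepsilon$. Define $M_n$ as in Appendix B for this $\lambda$.

Under $\nu'$, the process $M_n/\prod_{i\le n}(d\nu'_a/d\lambda)(X_i)$ is a nonnegative supermartingale with initial mean $O(\ell)$. Ville's inequality, (4) and the strong law show that, with high probability,
$$\ln G_n\le n(\kappa'_a+2\varepsilon)+\varepsilon\ell\qquad\text{for all }n.$$
Put
$$\Xi_a=\max_n\{\ln G_n-n\kappa'_a\}=S(0)+\sum_{i\ge1}(s_i-\kappa'_a)_+ .$$
Only indices $n\le\ell/\kappa'_a$ matter in the maximum, so $\Xi_a/\ell\to0$ in probability.

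For $\phi=\phi_{m,u}$, convexity and the Lipschitz property give $\phi(s)\le s\,\phi(\kappa'_a)/\kappa'_a+(s-\kappa'_a)_+$. Together with Jensen's inequality, this yields, for all $m,u\in I$,
$$\mathcal E^\circ_a(m,u):=(N'_a+1)\,\phi\Big(\frac{\ln(T'+1-N'_a)}{N'_a+1}\Big)\ \le\ \mathcal E_a(m,u)\ \le\ \ell\,\frac{\phi(\kappa'_a)}{\kappa'_a}+\Xi_a.\tag{10}$$

The value of (1) is nonincreasing in the evidence and is $O(\ln T)$. It changes by at most $y\sum_a\Delta_a/\kappa$ when the evidence changes uniformly by $y$. Since $\hat b=b$ with high probability, the right side of (10) proves the lower bound.

Taking $n=N'_a$ in $\Xi_a$ gives $N'_a/\ell\ge1/\kappa'_a-o(1)$ in probability. For an efficient source, the mean of $N'_a/\ell$ tends to $1/\kappa'_a$. Hence $N'_a/\ell\to1/\kappa'_a$ in probability.

As $\phi$ is $1$-Lipschitz and vanishes at $0$, both sides of (10) then equal $\ell\,\phi(\kappa'_a)/\kappa'_a+o(\ell)$ in probability, uniformly in $(m,u)$. Thus $\mathbb E[C_T]/\ln T\to c^*$. The same limit holds with $\mathcal E^\circ_a$ in place of $\mathcal E_a$.

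**Part (ii), upper bound.** Let $\bar X'$ be the average source reward. Run Action-Transfer with $\mathcal E^\circ_a$ in place of $\mathcal E_a$, again set to $0$ outside $I^2$, and with $\bar X'$ in place of $H$. This uses only the counts and $\bar X'$.

Apply Markov's inequality to the pseudo-regret of the source, and Chebyshev's inequality to its centred rewards, which form a martingale difference sequence. For each $\delta>0$, this gives
$$\mathbb P(|\bar X'-\mu'_*|>\delta)=O(\ell/T').$$

In Appendix E.1, also set $V=\ell$ on this event. Then (8) and (9) remain valid, since $\mathcal E^\circ_a\le\mathcal E_a$. So the learner is consistent.

The proof of Lemma 7(b) applies to $\mathcal E^\circ_a$ as well. Hence (7) holds when $|\bar X'-\mu'_b|\le\delta$, where $Z_a(n;\nu)$ is computed with the ceiling $\mu'_b$. Add this condition to $\Omega$. Appendix E and part (i) then give $\limsup R_T/\ln T\le c^*$, with $c^*$ computed for $H=\mu'_b$.

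For this ceiling, $u(v)=\mu'_b$ for all $v\ge\mu_b$. The infimum in $Z_a$ is thus attained at $v=\mu_b$, and the program decouples. By Lemma 7(c),
$$\phi_{\mu_1-L_a,\mu'_b}(\kappa'_a)=\mathcal K(\nu'_a,\mu_1-L_a).$$
So $c^*$ equals the right side of (2).

**Part (ii), lower bound.** Consider a consistent learner that knows $\pi'$ and sees all source rewards. For $a\ne1$, change the two means of arm $a$ to
$$\tilde\mu_a=\mu_1+\delta,\qquad\tilde\mu'_a=\max\{\mu'_a,\mu_1+\delta-L_a\}.$$
For small $\delta$ this pair is admissible, and $\tilde\mu'_a=\mu'_a$ when $a=b$. The chain rule for KL and the data-processing inequality, used as in Garivier et al. (2019) and Prevost et al. (2026), give
$$\mathbb E[N_a]\,d(\mu_a,\tilde\mu_a)+\mathbb E[N'_a]\,d(\mu'_a,\tilde\mu'_a)\ge(1-o(1))\ln T.$$
For $a\ne b$, insert $\mathbb E[N'_a]\sim\rho\ln T/\kappa'_a$. Let $\delta\to0$ and sum over $a$ with weights $\Delta_a$. This shows that $\liminf R_T/\ln T$ is at least the right side of (2). It applies in particular to the learner above, so the limit in (2) exists. ∎
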